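\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}_{P^0}}
\newcommand{\Et}{\mathbb{E}_{P^1}}
\newcommand{\Ov}{\mathcal{O}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}_{\alpha,\beta}}
\newcommand{\Span}{\mathrm{Span}(\alpha,\beta)}
\newcommand{\sign}{\operatorname{sign}}

\title{A Short Proof that Prognostic Scores Are Overlap-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Treatment effects are hard to estimate when treated and control units have very different covariates. One remedy is to adjust for a \emph{deconfounding score}, a summary of the covariates that leaves the estimand unchanged. \citet{clivio2026} proved that, for Gaussian covariates and generalized linear models, prognostic scores have the best overlap in a family of linear deconfounding scores. We give a much shorter proof of their full theorem. In both treatment groups, a linear score is a noisy copy of any linear score that is better aligned with the treatment direction. The Cauchy--Schwarz inequality shows that noise removes some of the imbalance between the groups, and characteristic functions show that it never removes all of it. One argument covers both Gaussian designs and every link function with finite overlap divergence, smooth or not. The strict conclusions hold exactly when the link is not almost everywhere constant.
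\end{abstract}

\section{INTRODUCTION}

Adjusting for confounders means comparing treated units with similar controls. When such controls are scarce, that is, when \emph{overlap} is weak, a few observations receive most of the weight and estimates become unstable. Replacing the covariates with a summary can help, provided that the summary introduces no bias. Summaries with this property are called \emph{deconfounding scores} \citep{damour2021}. They include balancing scores \citep{rosenbaum1983} and prognostic scores \citep{hansen2008}, and it is natural to ask which of them has the best overlap.

The main theorem of \citet[Theorem 4.5]{clivio2026} answers this question for a family of linear scores under two Gaussian designs. It says that overlap worsens as the score aligns with the treatment direction, so that prognostic scores are optimal in the family. Its proof differentiates a nested Gaussian integral. This requires growth conditions on the link function and its derivatives, a series of domination estimates, an induction on higher derivatives for strictness, and separate calculations for two non-smooth links.

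In this paper, we compare two scores directly, without evaluating or differentiating the overlap of either. Our contributions are:
\begin{itemize}
\item We observe that, in both designs, reducing the alignment of a score with the treatment direction amounts to \textbf{adding the same Gaussian noise in the two treatment groups}. Strict monotonicity then follows from one elementary lemma.
\item We locate the minimizers by using the alignment itself to parameterize the family of scores, which leaves no optimization problem to solve.
\item We recover every case of the original theorem, and remove its smoothness and growth conditions.
\end{itemize}
The proof is self-contained. Beyond basic properties of Gaussian vectors, it uses Tonelli's theorem, the Cauchy--Schwarz inequality, and the fact that a characteristic function determines a law.

\subsection{Related Work}

\paragraph{Deconfounding Scores and Overlap.} \citet{damour2021} derived the family of linear scores studied here from the equation $(\alpha'\gamma)(\beta'\gamma)=\alpha'\beta$, described it as a hyperbola, and conjectured that the prognostic score maximizes overlap. \citet{clivio2026} introduced the overlap divergence, related it to the semiparametric efficiency bound, and proved the conjecture within this family. The setting, the notation and the conclusions below are theirs, as is the plan of first proving monotonicity in $|\beta'\gamma|$ and then minimizing $|\beta'\gamma|$. We know of no other proof of their theorem.

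\paragraph{Data Processing Inequalities.} Passing two laws through a common channel cannot increase their $f$-divergence \citep{csiszar1963,ali1966}, and the equality case is tied to sufficiency \citep[see][]{liese2012}. Lemma~\ref{lem:noise} combines a strict instance of this classical principle with the equally classical injectivity of Gaussian convolution. We prove it in full and claim no novelty for it. \citet[Lemma 4.1]{clivio2026} already use the deterministic instance, which compares a score with the full covariates. What we add is \emph{the use of a random channel to compare two scores, neither of which is a function of the other}.

\paragraph{Divergences under Gaussian Noise.} Our channel is the Ornstein--Uhlenbeck channel, whose composition rule and Hermite expansion are standard \citep[Chapter 11]{odonnell2014}. Data processing along it is discussed by \citet{raginsky2013}. \citet{klartag2025} give quantitative decay rates when both laws are smoothed by Gaussian noise. We need none of these results, and we compare the possible routes in Appendix~\ref{app:comparison}.

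\section{PRELIMINARIES}
\label{sec:preliminaries}

Let $P$ be the joint law of covariates $X\in\mathbb{R}^d$, a treatment $T\in\{0,1\}$ and an outcome $Y$, with $\pi_1:=P(T=1)\in(0,1)$. Write $P^t:=P(\,\cdot\mid T=t)$, and write $P^t_S$ for the law of a random variable $S$ under $P^t$. Throughout, $Z$ is a standard Gaussian variable, and we enlarge the probability space when independent noise is needed.

The \emph{overlap divergence} of $S$ is
\[
\Ov(S):=\Es\big[r(S)^2\big]=1+\mathrm{Var}_{P^0}\big(r(S)\big),\qquad r:=\frac{dP^1_S}{dP^0_S},
\]
with $\Ov(S):=\infty$ if the density ratio $r$ does not exist. It depends only on the pair of laws $(P^0_S,P^1_S)$ and satisfies $\Ov(-S)=\Ov(S)$. Moreover $\Ov(S)\geq1$, with equality if and only if $P^0_S=P^1_S$.

Fix unit vectors $\alpha,\beta\in\mathbb{R}^d$ with $c:=\alpha'\beta\in(-1,1)$, and a measurable link function $h$. We make the first assumption below, which is a standing assumption in \citet{clivio2026}, together with either of their two designs.

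\begin{assumption}[Finite divergence]\label{ass:finite}
$\Ov(X)<\infty$.
\end{assumption}

\begin{assumption}[Gaussian controls]\label{ass:controls}
$P^0_X=\Nor(0,I_d)$ and $\frac{dP^1_X}{dP^0_X}(x)=h(\beta'x)/\E[h(Z)]$, where $h\geq0$ and $0<\E[h(Z)]<\infty$.
\end{assumption}

\begin{assumption}[Gaussian population]\label{ass:population}
$P_X=\Nor(0,I_d)$ and $P(T=1\mid X=x)=h(\beta'x)$, where $0\leq h<1$.
\end{assumption}

In either design, $\beta'X$ is a balancing score. The control outcome model is taken to be $\Es[Y\mid X]=m(\alpha'X)$ for some function $m$, so that $\pm\alpha'X$ are prognostic scores. The outcome plays no other part in the main theorem.

The candidate scores are $\gamma'X$ for $\gamma\in\D$, defined as follows. Let $(w_1,w_2)$ be the coordinates of the projection of $\gamma$ onto $\Span$ in the orthonormal basis $\frac{\alpha+\beta}{\sqrt{2+2c}},\frac{\alpha-\beta}{\sqrt{2-2c}}$. Then $\D$ is the set of unit vectors $\gamma$ whose projection satisfies
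\begin{equation}\label{eq:hyperbola}
(1+c)w_1^2-(1-c)w_2^2=2c,\qquad w_1^2+w_2^2\leq1.
\end{equation}
These scores are deconfounding scores \citep[Theorem 4.4]{clivio2026}. We do not use this fact, but we include a short proof in Appendix~\ref{app:unbiased}.

\section{GAUSSIAN NOISE AND OVERLAP DIVERGENCE}

\subsection{General Case: Noise Strictly Improves Overlap}

We start with a fact that involves no model for the covariates (all proofs are in Appendix~\ref{app:proofs}).

\begin{lemma}\label{lem:noise}
Let $S$ be a real random variable with $1<\Ov(S)<\infty$, let $N\sim\Nor(0,1)$ be independent of $(S,T)$, and let $0<\rho<1$. Then
\[
1<\Ov\big(\rho S+\sqrt{1-\rho^2}\,N\big)<\Ov(S).
\]
\end{lemma}

The upper bound says that noise removes some imbalance, and the lower bound says that some imbalance remains. In particular, the noisy variable again satisfies the hypothesis, so the lemma can be applied a second time.

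\subsection{Gaussian Design: Linear Scores Are Noisy Balancing Scores}

Let $N\sim\Nor(0,1)$ be independent of $(X,T)$. For $u\in[0,1]$, define
\[
B:=\beta'X,\qquad S_u:=uB+\sqrt{1-u^2}\,N,\qquad g(u):=\Ov(S_u).
\]

\begin{lemma}\label{lem:reduction}
Under Assumption~\ref{ass:controls} or~\ref{ass:population}:
\begin{enumerate}
\item $\Ov(\gamma'X)=g(|\beta'\gamma|)$ for every unit vector $\gamma$.
\item $g(0)=1$ and $g(1)=\Ov(X)$. Moreover, $\Ov(X)=1$ if and only if $h$ is almost everywhere constant.
\end{enumerate}
\end{lemma}

The two designs differ only in the laws that they give to $B$ in the two groups. Lemma~\ref{lem:noise} allows arbitrary laws, so from here on the designs need not be distinguished.

\section{MINIMIZING THE OVERLAP DIVERGENCE}

\subsection{Geometry of the Deconfounding Scores}

We next describe how $|\beta'\gamma|$ varies on $\D$.

\begin{lemma}\label{lem:geometry}
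A unit vector $\gamma$ lies in $\D$ if and only if $(\alpha'\gamma)(\beta'\gamma)=c$. Furthermore:
\begin{enumerate}
\item If $c\neq0$, the set \eqref{eq:hyperbola} consists of an arc from $\alpha$ to $\sign(c)\beta$ and an arc from $-\alpha$ to $-\sign(c)\beta$. As the projection of $\gamma$ moves along either arc in this direction, $|\beta'\gamma|$ strictly increases from $|c|$ to $1$. The minimizers of $|\beta'\gamma|$ on $\D$ are exactly $\pm\alpha$.
\item If $c=0$, the minimizers of $|\beta'\gamma|$ on $\D$ are exactly the unit vectors whose projection lies in the segment $[-\alpha,\alpha]$.
\end{enumerate}
\end{lemma}

\subsection{Optimality of Prognostic Scores}

We can now state the main result.

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{ass:finite} holds, together with Assumption~\ref{ass:controls} or~\ref{ass:population}.
\begin{enumerate}
\item For every link $h$:
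\begin{enumerate}[label=(\Alph*)]
\item On unit vectors $\gamma$, $\Ov(\gamma'X)$ is a non-decreasing function of $|\beta'\gamma|$.
\item If $c\neq0$, $\Ov(\gamma'X)$ is non-decreasing on $\D$ as the projection of $\gamma$ moves along the arc from $\alpha$ to $\sign(c)\beta$, or along the arc from $-\alpha$ to $-\sign(c)\beta$. The vectors $\pm\alpha$ are global minimizers on $\D$.
\item If $c=0$, the unit vectors whose projection lies in $[-\alpha,\alpha]$ are global minimizers on $\D$.
\end{enumerate}
\item If $h$ is not almost everywhere constant, then the monotonicity in (A) and (B) is strict, and the minimizers listed in (B) and (C) are the only ones.
\end{enumerate}
\end{theorem}

The condition in Item 2 cannot be weakened, since every score has divergence $1$ when $h$ is constant.

To compare with the original statement, fix $C>1$, $0\leq\lambda<\frac14$ and $0\leq\lambda'<\frac{1-4\lambda}{6}$. Let $\mathcal{H}^K$ be the class of $K$ times differentiable functions $h$ with $|h^{(k)}(z)|\leq Ce^{\lambda z^2}$ for all $z$ and $0\leq k\leq K$. Let $\mathcal{H}'^{K}$ be the subclass in which also $0\leq h(z)\leq1-e^{-\lambda'z^2}/C$ for all $z$.

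\begin{corollary}[Theorem 4.5 of \citealp{clivio2026}]\label{cor:original}
\leavevmode
\begin{enumerate}
\item Conclusions (A), (B) and (C) hold (a) under Assumption~\ref{ass:controls} with $h\in\mathcal{H}^2$, and (b) under Assumption~\ref{ass:population} with $h\in\mathcal{H}'^{2}$.
\item Their strict forms hold (a) under Assumption~\ref{ass:controls} if (i) $h\in\mathcal{H}^{K+1}$ and $\E[h^{(K)}(Z)]\neq0$ for some $K\geq2$, or (ii) $h(z)=1_{\{z\leq z_0\}}$ for some $z_0\in\mathbb{R}$, or (iii) $h(z)=\max(0,z)$; and (b) under Assumption~\ref{ass:population} if $h\in\mathcal{H}'^{K+1}$ and $\E[h^{(K)}(Z)]\neq0$ for some $K\geq2$.
\end{enumerate}
\end{corollary}

For us, these conditions serve only to make $\Ov(X)$ finite and, in Item 2, to make $h$ non-constant.

\section{CONCLUSION}

We have shown that the overlap-optimality of prognostic scores follows from a strict data processing inequality: in both treatment groups, a score that is less aligned with $\beta$ is distributed as a noisy copy of one that is more aligned. This proves the theorem of \citet{clivio2026} with no regularity of the link.

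Two limitations of the original result remain. Optimality is established within $\D$, and not among all deconfounding scores. In addition, while Lemma~\ref{lem:noise} allows $\beta'X$ to be non-Gaussian, the reduction to it uses Gaussianity in the directions orthogonal to $\beta$. It would be useful to find other covariate models in which scores can be ordered by a common channel.

\appendix

\section{PROOFS}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:noise}}

Let $W:=\rho S+\sqrt{1-\rho^2}\,N$ and $r:=dP^1_S/dP^0_S$.

\paragraph{Upper Bound.} Let $k(s,w)$ be the density of $\Nor(\rho s,1-\rho^2)$ at $w$, which is positive and bounded. The densities of $W$ in the two groups are
\[
f_0(w)=\Es[k(S,w)]>0,\qquad f_1(w)=\Es[r(S)k(S,w)].
\]
For every $w$, the Cauchy--Schwarz inequality gives
\[
\frac{f_1(w)^2}{f_0(w)}<\Es\big[r(S)^2k(S,w)\big].
\]
The inequality is strict because, as $k>0$, equality would force $r(S)$ to be $P^0$-almost surely constant, contrary to $\Ov(S)>1$. Now integrate over $w$. The left side gives $\Ov(W)$, and by Tonelli's theorem the right side gives $\Ov(S)$, which is finite. Hence $\Ov(W)<\Ov(S)$.

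\paragraph{Lower Bound.} For $t\in\{0,1\}$ and $\xi\in\mathbb{R}$,
\[
\E_{P^t}\big[e^{i\xi W}\big]=e^{-(1-\rho^2)\xi^2/2}\,\E_{P^t}\big[e^{i\rho\xi S}\big].
\]
The two laws of $S$ differ, so their characteristic functions differ somewhere. Since $\rho\neq0$, the same is true for $W$. Hence $\Ov(W)>1$. \qed

\subsection{Proof of Lemma~\ref{lem:reduction}}

In both designs, $P^t_X$ has a density of the form $\ell_t(\beta'x)$ with respect to $\Nor(0,I_d)$, with $\ell_0>0$. Indeed,
\[
(\ell_0,\ell_1)=\Big(1,\ \frac{h}{\E[h(Z)]}\Big)
\qquad\text{or}\qquad
(\ell_0,\ell_1)=\Big(\frac{1-h}{1-\pi_1},\ \frac{h}{\pi_1}\Big),
\]
under Assumption~\ref{ass:controls} or~\ref{ass:population} respectively. The second formula is Bayes' rule, with $\pi_1=\E[h(Z)]$.

\paragraph{Item 1.} Changing the sign of $\gamma$ if necessary, let $u:=\beta'\gamma\geq0$, and write
\[
\gamma'X=uB+(\gamma-u\beta)'X.
\]
The vector $\gamma-u\beta$ is orthogonal to $\beta$ and has squared norm $1-u^2$. So, under $\Nor(0,I_d)$, the last term is $\Nor(0,1-u^2)$ and independent of $B$. Reweighting by $\ell_t(B)$ changes only the $B$-factor of this product law. Thus $\gamma'X$ and $S_u$ have the same law under each $P^t$.

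\paragraph{Item 2.} We have $g(0)=1$ because $S_0=N$ is independent of $T$. Both $X$ and $S_1=B$ have density ratio $\ell_1(B)/\ell_0(B)$, so
\begin{equation}\label{eq:OX}
g(1)=\Ov(X)=\E\big[\ell_1(Z)^2/\ell_0(Z)\big].
\end{equation}
Finally, $\Ov(X)=1$ means that $\ell_0=\ell_1$ almost everywhere, which in both designs means that $h=\E[h(Z)]$ almost everywhere. \qed

\subsection{Proof of Lemma~\ref{lem:geometry}}

The numbers $a:=\alpha'\gamma$ and $b:=\beta'\gamma$ are linear coordinates for the projection of $\gamma$, with
\[
a+b=\sqrt{2+2c}\;w_1,\qquad a-b=\sqrt{2-2c}\;w_2.
\]
Subtracting the squares shows that the equation in \eqref{eq:hyperbola} is $ab=c$. The inequality in \eqref{eq:hyperbola} holds for every unit vector, which proves the first claim.

\paragraph{If $c\neq0$.} The curve is the graph $a=c/b$, and on it
\[
1-w_1^2-w_2^2=1-\frac{a^2+b^2-2abc}{1-c^2}=\frac{(b^2-c^2)(1-b^2)}{b^2(1-c^2)}.
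\]
So \eqref{eq:hyperbola} is the part of the graph where $|c|\leq|b|\leq1$. This consists of two opposite arcs, one for each sign of $b$, each parameterized by $|b|$. One starts at $(a,b)=(1,c)$, which is $\alpha$, and ends at $(|c|,\sign(c))$, which is $\sign(c)\beta$. A unit vector with projection $\pm\alpha$ equals $\pm\alpha$, so these are the only minimizers.

\paragraph{If $c=0$.} The projection is $a\alpha+b\beta$ with $|a|\leq1$, so it lies in $[-\alpha,\alpha]$ exactly when $b=0$. All such unit vectors, $\alpha$ among them, satisfy $ab=c$. They are therefore the minimizers of $|b|$ on $\D$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

If $h$ is almost everywhere constant, then $P^0_X=P^1_X$ by Lemma~\ref{lem:reduction}. Every score then has divergence $1$, and Item 1 is immediate. It remains to prove the strict conclusions for all other $h$, for which Lemma~\ref{lem:reduction} and Assumption~\ref{ass:finite} give $1<g(1)<\infty$.

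Lemma~\ref{lem:noise} with $S=B$ and $\rho=v$ yields
\[
g(0)=1<g(v)<g(1)\qquad\text{for } 0<v<1.
\]
Now let $0<u<v<1$, put $\rho:=u/v$, and let $\tilde N\sim\Nor(0,1)$ be independent of $(X,T,N)$. Then $\rho S_v+\sqrt{1-\rho^2}\,\tilde N$ equals $uB$ plus a centered Gaussian variable that is independent of $(B,T)$ and has variance
\[
\rho^2(1-v^2)+1-\rho^2=1-u^2.
\]
It therefore has the same law as $S_u$ in each group, and Lemma~\ref{lem:noise} with $S=S_v$ yields $g(u)<g(v)$.

Thus $g$ is strictly increasing on $[0,1]$. By Lemma~\ref{lem:reduction}, this is the strict form of (A). The strict forms of (B) and (C) follow from Lemma~\ref{lem:geometry}. \qed

\subsection{Proof of Corollary~\ref{cor:original}}

We check the hypotheses of Theorem~\ref{th:main}.

\paragraph{The Divergence Is Finite.} Recall that $\E[e^{\theta Z^2}]<\infty$ for $\theta<\frac12$. Under Assumption~\ref{ass:controls}, \eqref{eq:OX} is a constant times $\E[h(Z)^2]$. This is finite for the links in 2.(a)(ii) and 2.(a)(iii), and in the other cases because $h(z)^2\leq C^2e^{2\lambda z^2}$. Under Assumption~\ref{ass:population}, \eqref{eq:OX} is a constant times $\E[h(Z)^2/(1-h(Z))]\leq C\,\E[e^{\lambda'Z^2}]<\infty$.

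\paragraph{The Links in Item 2 Are Not Almost Everywhere Constant.} This is clear in 2.(a)(ii) and 2.(a)(iii). In the other cases $h$ is continuous. If it were almost everywhere constant, it would be constant, and $\E[h^{(K)}(Z)]$ would vanish. \qed

\section{FURTHER DISCUSSION}

\subsection{Comparison with Other Arguments}
\label{app:comparison}

\paragraph{The Original Proof.} \citet[Appendix A.5]{clivio2026} write $g(u)$ as a constant times $\E[f(U_uh(Z))]$, where $U_uh(z):=\E[h(uz+\sqrt{1-u^2}\,N)]$ and $f(t)$ is $t^2$ or $t^2/(1-t)$ according to the design. They compute $g'$ using dominated convergence and Stein's lemma, and obtain strictness from higher derivatives. The indicator and ReLU links are treated by evaluating $g$ in closed form. Two applications of Lemma~\ref{lem:noise} replace all of these steps.

\paragraph{Hermite Expansion.} Under Assumption~\ref{ass:controls}, the standard diagonalization of $U_u$ \citep[Chapter 11]{odonnell2014} gives $g(u)=\sum_{j\geq0}c_j^2u^{2j}$, where the $c_j$ are the coefficients of $\ell_1$ in the orthonormal Hermite basis. This is another quick route for that design, once the Hermite theory is granted. It does not apply directly under Assumption~\ref{ass:population}, where $g$ is not quadratic in $h$. Working with the pair of laws $(P^0,P^1)$, instead of with $h$, is what lets one argument serve both designs.

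\paragraph{Strong Data Processing.} \citet{klartag2025} bound the $\chi^2$ contraction factor of Gaussian noise in terms of the Poincar\'e constant of the reference law. When that constant is finite for $P^0_S$, their bound implies the upper inequality of Lemma~\ref{lem:noise}. We need strictness only for a fixed pair of laws, and the equality case of Cauchy--Schwarz provides it with no such condition.

\subsection{The Scores in $\D$ Are Deconfounding Scores}
\label{app:unbiased}

The reweighting step in Lemma~\ref{lem:reduction} also gives a short proof of Theorem 4.4 of \citet{clivio2026}. Like their proof and that of \citet{damour2021}, it rests on the independence of uncorrelated jointly Gaussian variables.

Let $m_0(S):=\Es[Y\mid S]$ and $\tau_S:=\Et[Y]-\Et[m_0(S)]$. Under unconfoundedness and overlap, $\tau_X$ is the average treatment effect on the treated, and a function $S$ of $X$ is a deconfounding score if $\tau_S=\tau_X$. Suppose that the assumptions of Theorem~\ref{th:main} hold, that $\E_P[Y^2]<\infty$, and that $m_0(X)=m(\alpha'X)$. Then $m_0(X)$ is square-integrable under $P^0$, and hence integrable under $P^1$ by Cauchy--Schwarz and Assumption~\ref{ass:finite}.

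Take $\gamma\in\D$, and put $G:=\gamma'X$, $a:=\alpha'\gamma$ and $V:=(\alpha-a\gamma)'X$, so that $\alpha'X=aG+V$. The vector $\alpha-a\gamma$ is orthogonal to $\gamma$, and also to $\beta$ by Lemma~\ref{lem:geometry}. So $V$ is independent of $(G,B)$ under $\Nor(0,I_d)$. Reweighting by $\ell_t(B)$ preserves this independence and the law of $V$. The single function $M(s):=\E[m(as+V)]$ therefore satisfies
\[
\E_{P^t}[m_0(X)\mid G]=M(G)\qquad\text{for } t=0,1.
\]
The case $t=0$ gives $m_0(G)=M(G)$ almost surely under $P^0$, hence also under $P^1$. The case $t=1$ then gives $\Et[m_0(G)]=\Et[m_0(X)]$, that is, $\tau_G=\tau_X$. \qed

\end{document}
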